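\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for the Surrogate Policy Gradient\\ under Dynamic Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax policy can be trained for dynamic risk with a surrogate policy gradient, which Luo and Delage showed to converge to the optimal value. Their proof adapts the risk-neutral analysis, which sorts the actions into classes and follows the parameters of each class through a chain of lemmas. We replace this analysis by one potential function. If an action kept an advantage bounded away from zero, the potential would keep all parameters of its state bounded, while the parameter of that action would have to diverge. The resulting proof is short and self-contained. It applies to every positive learning rate and to every normalized, monotone and translation invariant risk measure.
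\end{abstract}

\section{Introduction}
Risk-averse reinforcement learning (RL) often uses dynamic risk, in which a risk measure is applied at every step of the trajectory. This objective admits a Bellman equation~\citep{ruszczynski2010risk}, but its exact policy gradient is an expectation under perturbed transitions, which are costly to find~\citep{tamar2015policy}. \citet{luo2026actor} avoid the perturbation by inserting the risk-sensitive $Q$-function into the ordinary policy gradient formula. Their main result (Theorem~3.3 there) is that this surrogate gradient drives the value of a tabular softmax policy to the optimum.

Proving this involves two tasks. 1) The values must be shown to increase, so that they have a limit. 2) The limit must be shown to be optimal. The second task is the hard one. The update of an action is proportional to its probability, so a good action might become unlikely so quickly that it never recovers. \citet{agarwal2021theory} rule this out in the risk-neutral setting by partitioning the actions according to the sign of their limiting advantage, subdividing one of the parts, and determining which parameters tend to $\pm\infty$. \citet{luo2026actor} follow this route and import several of its lemmas.

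We give a direct argument for the second task. The update of a parameter $\theta(s,a)$ carries the factor $e^{\theta(s,a)}$, and this factor cancels when one follows $e^{-\theta(s,a)}$ instead. In these coordinates, likely and unlikely actions move on the same scale. A single action with a persistent advantage then controls all the others, through a potential function with two terms. The actions need not be classified, and we use neither a smoothness estimate nor the vanishing of the gradient. Apart from elementary calculus, the only outside result we need is the contraction mapping theorem. We obtain the full theorem of \citet{luo2026actor}, without its upper bound on the learning rate.

\section{Preliminary}
\subsection{Risk Measures}
\label{sec:risk}
Random variables carry a tilde. Throughout, $\rho$ maps bounded random returns to real numbers and has three properties.

\textbf{P1} Monotonicity: $\rho(\tilde x)\le\rho(\tilde y)$ whenever $\tilde x\le\tilde y$;

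\textbf{P2} Translation invariance: $\rho(\tilde x+m)=\rho(\tilde x)+m$ for every $m\in\mathbb{R}$;

\textbf{P3} Normalization: $\rho(0)=0$.

Every coherent risk measure~\citep{artzner1999coherent} qualifies, since P3 follows from positive homogeneity. So do the expectile and the conditional value-at-risk (CVaR) at every level $\alpha\in(0,1)$.

\subsection{Dynamic Risk in RL}
\label{sec:dynamic}
We use the model of \citet{luo2026actor}. A Markov decision process has finite state and action spaces $\mathcal S$ and $\mathcal A$ and a discount factor $\gamma\in(0,1)$. Taking action $a$ in state $s$ produces a reward $\tilde r(s,a)\in[0,1]$ and a next state $\tilde s'$, with an arbitrary joint law. For a stochastic policy $\pi$, the Bellman operators are
\begin{equation}
\label{eq:bellman}
\begin{aligned}
\mathcal T^\pi Q(s,a)&=\rho\Big(\tilde r(s,a)+\gamma\sum_{a'}\pi(a'|\tilde s')Q(\tilde s',a')\Big),\\
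\mathcal T^* Q(s,a)&=\rho\Big(\tilde r(s,a)+\gamma\max_{a'}Q(\tilde s',a')\Big).
\end{aligned}
\end{equation}
Both are monotone $\gamma$-contractions in the sup-norm. Their unique fixed points are the action-value function $Q^\pi$ and the optimal one, $Q^*=\max_\pi Q^\pi$. The state values and the advantage are
\[
V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a),\qquad V^*(s)=\max_aQ^*(s,a),\qquad A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s).
\]
All values lie in $[0,H]$, where $H:=1/(1-\gamma)$. These facts are standard~\citep{ruszczynski2010risk}, and Appendix~\ref{app:standard} derives them from P1--P3. They give
\begin{equation}
\label{eq:adv}
|A^\pi(s,a)|\le H,\qquad \sum_a\pi(a|s)A^\pi(s,a)=0 .
\end{equation}

\section{Method}
In this section, we state the convergence theorem and the two lemmas behind it. We then extend it to weights that change over time, and compare the argument with earlier ones.

\subsection{Convergence of the Surrogate Policy Gradient}
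\label{sec:main}
We work under the following assumption.
\begin{assumption}
\label{ass:1}
1) $\mathcal S$ and $\mathcal A$ are finite, and $d$ is a state distribution with $d(s)>0$ for every $s$. 2) Rewards lie in $[0,1]$. 3) $\rho$ satisfies P1--P3.
\end{assumption}
Let $\pi_\theta(a|s)=e^{\theta(s,a)}/\sum_{a'}e^{\theta(s,a')}$ be the softmax policy. We write $\pi_t$ for $\pi_{\theta_t}$, and $Q_t,V_t,A_t$ for $Q^{\pi_t},V^{\pi_t},A^{\pi_t}$. From an arbitrary $\theta_0\in\mathbb R^{\mathcal S\times\mathcal A}$, the surrogate policy gradient with learning rate $\eta$ iterates
\[
\theta_{t+1}=\theta_t+\eta\,\nabla_\theta\Big[\sum_s d(s)\sum_a\pi_\theta(a|s)Q_t(s,a)\Big]_{\theta=\theta_t},
\]
where $Q_t$ is not differentiated. Since $\partial\pi_\theta(a'|s)/\partial\theta(s,a)=\pi_\theta(a'|s)\big(\mathbb I\{a'=a\}-\pi_\theta(a|s)\big)$, this reads
\begin{equation}
\label{eq:update}
\theta_{t+1}(s,a)=\theta_t(s,a)+\delta_t(s,a),\qquad \delta_t(s,a):=\eta\,d(s)\,\pi_t(a|s)\,A_t(s,a).
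\end{equation}
Under this update the values increase, and no action keeps an advantage bounded away from zero. Together these two facts give optimality.

\begin{lemma}
\label{lemma:monotone}
Under Assumption~\ref{ass:1}, for every $\eta>0$, the iterates of Eq.~\ref{eq:update} satisfy $Q_{t+1}\ge Q_t$ and $V_{t+1}\ge V_t$ pointwise.
\end{lemma}

\begin{lemma}
\label{lemma:key}
Under Assumption~\ref{ass:1}, for every $\eta>0$, the iterates of Eq.~\ref{eq:update} satisfy $\liminf_{t\to\infty}A_t(s,b)\le0$ for every state $s$ and action $b$.
\end{lemma}

\begin{theorem}
\label{thm:optimal}
Under Assumption~\ref{ass:1}, for every $\eta>0$ and every $\theta_0$, the iterates of Eq.~\ref{eq:update} satisfy $\lim_{t\to\infty}V^{\pi_t}(s)=V^*(s)$ for every state $s$.
\end{theorem}

Theorem~3.3 of \citet{luo2026actor} is the special case in which $\rho$ is coherent, the rewards have bounded densities, and $\eta\le(1-\gamma)/5$.

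Complete proofs are in Appendices~\ref{app:monotone}--\ref{app:optimal}. Lemma~\ref{lemma:monotone} holds because each parameter moves in the direction of its advantage. The new step is Lemma~\ref{lemma:key}. Suppose that $A_t(s,b)\ge\epsilon>0$ from some time on. The product $e^{-\theta_t(s,a)}\pi_t(a|s)$ is the same for all actions $a$, so any increase of $e^{-\theta_t(s,a)}$ is at most a constant $K$ times the simultaneous decrease of $e^{-\theta_t(s,b)}$. Hence the potential
\[
e^{-\theta_t(s,a)}+K e^{-\theta_t(s,b)}
\]
does not increase, which bounds every parameter at $s$ from below. The sum of these parameters is constant, so they are bounded from above too. Then $\pi_t(b|s)$ stays away from zero and $\theta_t(s,b)$ grows linearly, which is impossible. For Theorem~\ref{thm:optimal}, the first lemma shows that the values converge, and the second shows that their limit solves the Bellman optimality equation.

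\subsection{Time-Varying Weights}
\label{sec:varying}
The weight $\eta d(s)$ is shared by all actions at $s$, so the potential still decreases when this weight varies over time. This gives the following extension (see Appendix~\ref{app:varying}), which is not needed for Theorem~\ref{thm:optimal}.

\begin{proposition}
\label{prop:varying}
Theorem~\ref{thm:optimal} remains true when $\eta d(s)$ in Eq.~\ref{eq:update} is replaced by weights $c_t(s)\in[0,C]$, where $C<\infty$ and $\sum_t c_t(s)=\infty$ for every $s$.
\end{proposition}

For example, take $\rho=\mathbb E$ and an initial distribution $\mu$ with full support. Exact gradient ascent on $\sum_s\mu(s)V^{\pi_\theta}(s)$ has the weights $c_t(s)=\eta H d^{\pi_t}_\mu(s)$, where $d^{\pi}_\mu$ is the discounted state visitation distribution~\citep{agarwal2021theory}. These weights lie in $[\eta\mu(s),\eta H]$. The same proof therefore yields Theorem~10 of \citet{agarwal2021theory}, for every constant learning rate.

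\subsection{Related Work}
\label{sec:related}
The closest convergence proofs are those of \citet{agarwal2021theory} and \citet{luo2026actor}, along with the refinements of \citet{laroche2021jekyll} and \citet{liu2024elementary}. The closest technique is that of \citet{lattimore2026diffusion}.

\citet{agarwal2021theory} proved the risk-neutral theorem through their Lemmas~41--51. They split the actions at a state into those with positive, zero and negative limiting advantage, and use the vanishing of the gradient to show that the first and last classes lose all probability. Assuming that an action $b$ of the first class exists, they show that the parameters of the last class tend to $-\infty$, and they split the middle class by comparing probabilities with that of $b$. One of the resulting subclasses has a parameter sum that both tends to $+\infty$ and eventually decreases. \citet{luo2026actor} carry this over to dynamic risk, with a new proof that the surrogate gradient vanishes. We keep the outer plan of these proofs, namely monotone values followed by the exclusion of a positive limiting advantage. The conservation of the parameter sum also appears in \citet{agarwal2021theory}. Lemma~\ref{lemma:key} replaces the vanishing of the gradient and the whole classification.

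\citet{laroche2021jekyll} studied Eq.~\ref{eq:update} for $\rho=\mathbb E$ with general weights. They proved monotonicity for all learning rates, and optimality when the weights of each state have an infinite sum. They rework the steps of \citet{agarwal2021theory} that depend on gradient ascent, including the one in which actions with nonzero limiting advantage lose their probability, and then sum a lower bound on the policy improvement. \citet[Theorem~4.4]{liu2024elementary} also allow arbitrarily large learning rates, and they reuse the lemmas of \citet{agarwal2021theory} to identify the limit. Thus the removal of the learning rate bound and the weight condition in Proposition~\ref{prop:varying} were already known in the risk-neutral case. The $O(1/t)$ rate of \citet{mei2020global} takes the asymptotic theorem as an input. The short argument of \citet{walton2020short} treats a bandit in continuous time from the uniform policy, where the best action is never unlikely.

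\citet[Lemmas~1 and~2]{lattimore2026diffusion} followed $e^{-\theta}$ for a single action in a diffusion model of stochastic bandits. This gives a high-probability lower bound on each parameter, which the conserved sum turns into an upper bound. Both bounds grow logarithmically with the time horizon. Our proof uses the same two ingredients. What we add is to offset the growth of $e^{-\theta(s,a)}$ against the decrease of $e^{-\theta(s,b)}$ for an advantageous action $b$. This makes the bounds uniform in time, as the contradiction requires. We are not aware of an earlier use of this step.

\section{Conclusion and Future Work}
This paper gives a short proof that the softmax surrogate policy gradient reaches the optimal dynamic risk value. The main step concerns one state at a time, and it uses only that the advantages are bounded and have mean zero under the policy. The risk measure enters only through the standard properties of the Bellman operators.

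\textbf{Limitations and future work.} Like the theorem of \citet{luo2026actor}, Theorem~\ref{thm:optimal} assumes a tabular policy and exact values, and it gives no rate. Even the risk-neutral softmax policy gradient can need exponentially many iterations~\citep{li2021softmax}. Proposition~\ref{prop:varying} requires bounded weights, which the risk-neutral result of \citet{laroche2021jekyll} does not. Since the proof of Lemma~\ref{lemma:key} does not need the values to be exact or monotone, it may also help in analyzing an actor trained alongside its critic.

\appendix
\section{Derivations and Proofs}

\subsection{Standard Properties of the Bellman Operators}
\label{app:standard}
If $|\tilde x-\tilde y|\le m$ for a constant $m$, then P1 and P2 give $\rho(\tilde x)\le\rho(\tilde y+m)=\rho(\tilde y)+m$. By symmetry,
\begin{equation}
\label{eq:lipschitz}
|\rho(\tilde x)-\rho(\tilde y)|\le m .
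\end{equation}
Averaging and maximizing over actions are monotone and nonexpansive in the sup-norm. By P1 and Eq.~\ref{eq:lipschitz}, the operators in Eq.~\ref{eq:bellman} are therefore monotone $\gamma$-contractions. Each has a unique fixed point, to which its iterates converge from any start. By P1--P3 and $1+\gamma H=H$, both map $[0,H]^{\mathcal S\times\mathcal A}$ into itself, so the fixed points lie in this set. Finally, iterating $Q^\pi=\mathcal T^\pi Q^\pi\le\mathcal T^*Q^\pi$ gives $Q^\pi\le Q^*$, with equality when $\pi$ is greedy for $Q^*$.

\subsection{Proof of Lemma~\ref{lemma:monotone}}
\label{app:monotone}
\begin{proof}
Fix a state and omit it from the notation. By Eq.~\ref{eq:update}, $\pi_{t+1}(a)=\pi_t(a)e^{\delta_t(a)}/N$ for a normalizer $N>0$. Since $\sum_a\pi_t(a)A_t(a)=0$,
\[
\sum_a\pi_{t+1}(a)A_t(a)=\frac1N\sum_a\pi_t(a)\big(e^{\delta_t(a)}-1\big)A_t(a)\ge0,
\]
where each term on the right is nonnegative because $\delta_t(a)$ has the sign of $A_t(a)$. Thus $\sum_a\pi_{t+1}(a|s)Q_t(s,a)\ge V_t(s)$ for every $s$.

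The rest is the classical policy improvement argument, as used by \citet{luo2026actor}. By P1, $\mathcal T^{\pi_{t+1}}Q_t\ge\mathcal T^{\pi_t}Q_t=Q_t$. Iterating the monotone contraction $\mathcal T^{\pi_{t+1}}$ gives $Q_{t+1}\ge Q_t$, and then $V_{t+1}(s)\ge\sum_a\pi_{t+1}(a|s)Q_t(s,a)\ge V_t(s)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:key}}
\label{app:key}
\begin{proof}
Fix a state $s$ and omit it from the notation. Put $c:=\eta d(s)>0$ and $Z_t:=\sum_ae^{\theta_t(a)}$. By Eq.~\ref{eq:adv}, $|\delta_t(a)|\le cH$ and $\sum_a\delta_t(a)=0$. The mean value theorem gives $e^{-\delta_t(a)}-1=-\kappa_t(a)\delta_t(a)$ with $\kappa_t(a)\in[e^{-cH},e^{cH}]$. Multiplying by $e^{-\theta_t(a)}$ and using $e^{-\theta_t(a)}\pi_t(a)=1/Z_t$, we get
\begin{equation}
\label{eq:reciprocal}
e^{-\theta_{t+1}(a)}-e^{-\theta_t(a)}=-\frac{c}{Z_t}\,\kappa_t(a)A_t(a).
\end{equation}

Suppose that the lemma fails for an action $b$. Then there are $\epsilon>0$ and $T$ with $A_t(b)\ge\epsilon$ for all $t\ge T$. Set $K:=e^{2cH}H/\epsilon$ and $\Phi_t(a):=e^{-\theta_t(a)}+Ke^{-\theta_t(b)}$. For every action $a$ and every $t\ge T$, Eq.~\ref{eq:reciprocal} gives
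\begin{equation}
\label{eq:potential}
\Phi_{t+1}(a)-\Phi_t(a)\le\frac{c}{Z_t}\big(e^{cH}H-Ke^{-cH}\epsilon\big)=0 .
\end{equation}
Hence $e^{-\theta_t(a)}\le\Phi_T(a)$ for $t\ge T$, so every sequence $\theta_t(a)$ is bounded below. As $\sum_a\theta_t(a)$ does not depend on $t$, every such sequence is also bounded above, say $|\theta_t(a)|\le L$. Therefore $\pi_t(b)\ge p:=e^{-2L}/|\mathcal A|$, and
\[
\theta_{t+1}(b)-\theta_t(b)=c\,\pi_t(b)A_t(b)\ge cp\epsilon\qquad\text{for all }t\ge T.
\]
This contradicts $\theta_t(b)\le L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}
\label{app:optimal}
\begin{proof}
By Lemma~\ref{lemma:monotone}, the bounded sequences $Q_t$ and $V_t$ converge to limits $Q_\infty$ and $V_\infty$. Lemma~\ref{lemma:key} gives $\max_aQ_\infty(s,a)\le V_\infty(s)$. The reverse inequality holds because $V_t(s)$ is an average of $Q_t(s,\cdot)$. By Eq.~\ref{eq:lipschitz}, we may pass to the limit in $Q_t(s,a)=\rho\big(\tilde r(s,a)+\gamma V_t(\tilde s')\big)$, which yields
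\[
Q_\infty(s,a)=\rho\big(\tilde r(s,a)+\gamma V_\infty(\tilde s')\big)=\rho\Big(\tilde r(s,a)+\gamma\max_{a'}Q_\infty(\tilde s',a')\Big)=\mathcal T^*Q_\infty(s,a).
\]
The fixed point of $\mathcal T^*$ is unique, so $Q_\infty=Q^*$ and $V_\infty(s)=\max_aQ^*(s,a)=V^*(s)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:varying}}
\label{app:varying}
\begin{proof}
Appendix~\ref{app:monotone} uses only that the weights are nonnegative. In Appendix~\ref{app:key}, replace $cH$ by $CH$ throughout, and replace the factor $c/Z_t$ in Eq.~\ref{eq:reciprocal} and Eq.~\ref{eq:potential} by $c_t(s)/Z_t$. The parameters are then bounded as before, and $\theta_{t+1}(b)-\theta_t(b)\ge c_t(s)p\epsilon$ for $t\ge T$. These increments have an infinite sum, which is the same contradiction. Appendix~\ref{app:optimal} applies unchanged.
\end{proof}

\end{document}
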